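\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\kt}{\tilde\kappa}
\newcommand{\hx}{\hat\xi}

\begin{document}

\title{On the excitation limits of a cavity-mediated qubit network driven by a delayed or chirped single photon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much auxiliary qubits and beamsplitter feedback can help a prescribed photon, long delayed or strongly chirped, to excite a target qubit. The system is the time-invariant, single-port cavity network of Dong, Cui and Zhang, with $N$ qubits in place of two. All its parameters may be tuned to the photon. Three results are obtained. First, for every photon, a formula is derived for the limit of the optimal excitation probability as the readout time $t\to\infty$ with $N/t\to\rho$. This limit never exceeds
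\[
C_*=\max_{u>0}\frac{(1-e^{-u})^2}{u}=0.4072\ldots,
\]
and it equals $C_*\min\{1,2\pi\rho/W\}$ for a flat spectrum of angular width $W$. Second, when $N$ and $t$ are both unrestricted, the same formula with $\rho=\infty$ gives the exact worst case among photons with a given power spectrum. Strong chirp approaches this worst case. Finally, a photon of duration $T$, read out a time $\tau$ after its midpoint, excites the target with probability at most $C_*+KT/\tau$, where $K$ is an absolute constant.

\textbf{keywords.} single-photon state, quantum coherent feedback network, Tavis--Cummings model, excitation probability, performance limits
\end{abstract}

\section{Introduction}\label{sec:intro}

The transfer of an excitation from a flying photon to a stationary qubit is a basic operation in quantum networks. It is perfect when the photon is the time reverse of the one that the qubit would emit \cite{SAL09,PZCJ15}. Other pulse shapes can be handled by time-dependent control \cite{DNSK12}, but a time-invariant receiver has to rely on its design. For example, a Gaussian photon excites a bare atom with probability at most about $0.80$ \cite{WMSS11}, and a suitable cavity raises this figure to $0.966$ \cite{B14}.

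Many emitters in one cavity give much more freedom. An atomic frequency comb stores a photon and releases it as an echo \cite{ASRG09}, and in an impedance-matched cavity the echo efficiency approaches one \cite{AS10,MAG10}. The best tooth shape at bounded optical depth is identified in \cite{ZSZ24}. Broadband limits of Bode--Fano type \cite{F50} for stationary multiresonator memories are studied in \cite{C26}. These works concern a memory as a whole, rather than the population of one designated qubit inside it.

Dong, Cui and Zhang \cite{DCZ20} studied two double quantum dot qubits that share a cavity, as realized in \cite{Van18}, with a feedback loop closed by a beamsplitter. They constructed a photon, adapted to the network and ending at the readout time, that fully inverts a target qubit when the other qubit is decoupled. Their simulations also indicate that feedback prolongs the interaction, that opposite detunings of the two qubits give a higher excitation than equal ones, and that a Gaussian photon does not achieve full inversion. This suggests the converse problem: fix the photon, and ask how far tuning the feedback and adding detuned qubits can go. In view of the comb memories, one might expect that enough auxiliary qubits could hold the photon and hand it to the target at any later time. We show that they cannot, and we find exactly what they can do. Our contribution has three parts.

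Firstly, the optimal excitation probability after a long delay is computed for every photon and every number of qubits per unit delay; see Theorem \ref{thm:delay}. The upper bound holds for all parameter values and is matched by an explicit construction. The failure probability is asymptotically at least $1-C_*>0.59$, and this constant is sharp.

Secondly, we let the designer also choose the readout time. With unrestricted $N$, the same formula gives the infimum of the optimal probability over all spectral phases; see Theorem \ref{thm:chirp}. We also prove that a Gaussian photon stays bounded away from full inversion, uniformly in the network and the readout time; see Corollary \ref{cor:gauss}.

Finally, for photons of finite duration we give a bound at finite delay that is uniform in both the photon and the network; see Theorem \ref{thm:finite}. We are not aware of earlier bounds of these kinds that hold for arbitrarily many auxiliary qubits.

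Section \ref{sec:pre} fixes notation and proves two analytic lemmas. The network is described in Section \ref{sec:model}. Sections \ref{sec:delay}, \ref{sec:free} and \ref{sec:finite} contain the three results, and Section \ref{sec:conclusion} gives a summary.

\section{Preliminaries}\label{sec:pre}

\emph{Notation}. We write $\|\cdot\|$ for the $L^2$ norm, $*$ for convolution and $|E|$ for Lebesgue measure. Integrals without limits are over $\mathbb R$ unless another measure is shown. An \emph{affine function} is a real function $\ell(\omega)=p\omega+q$ with $(p,q)\ne(0,0)$. Square brackets mark functions of the Laplace variable $s$.

\subsection{Continuous-mode single-photon state}

Let $b^\dagger(t)$ be the creation operator of the input field and $|\Phi_0\rangle$ its vacuum. A photon with pulse shape $\xi$, $\|\xi\|=1$, is the state $\int\xi(t)b^\dagger(t)dt\,|\Phi_0\rangle$. Its spectral amplitude is $\hx(\omega)=(2\pi)^{-1/2}\int\xi(t)e^{-i\omega t}dt$. For real $\beta$, the chirped photon $\xi_\beta$ has spectral amplitude $e^{i\beta\omega^2}\hx(\omega)$, as results from second-order dispersion.

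\subsection{Schur functions and all-pass filters}

A \emph{Schur function} is an analytic function $g$ on $\Re s>0$ with $|g|\le1$. We use the following standard facts \cite{G07}. The boundary values $g[i\omega]$ exist almost everywhere. If $g\not\equiv0$, both $V=2\Re(1-g)$ and $V=-\log|g|^2$ satisfy
\begin{equation}\label{poisson}
V[\sigma+i\omega]\ge\frac1\pi\int\frac{\sigma\,V[i\eta]}{\sigma^2+(\omega-\eta)^2}\,d\eta,\qquad\sigma>0 .
\end{equation}
A finite Poisson integral of a nonnegative function tends to that function almost everywhere as $\sigma\to0$. Every sequence of Schur functions has a subsequence that converges locally uniformly, with boundary values converging weak-$*$ in $L^\infty$ to those of the limit.

An \emph{all-pass filter of degree $d$} is a unimodular constant times
\begin{equation}\label{allpass}
B[s]=\prod_{j=1}^d\frac{s+\bar\lambda_j}{s-\lambda_j},\qquad \gamma_j\triangleq-2\Re\lambda_j>0 .
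\end{equation}
It has modulus one on the imaginary axis, where
\begin{equation}\label{groupdelay}
-\frac{B'[i\omega]}{B[i\omega]}=\sum_j\frac{\gamma_j}{|i\omega-\lambda_j|^2}.
\end{equation}

The first lemma is an approximate form of F.~Wiener's inequality $|c_n|\le1-|c_0|^2$ for power series bounded by one in the disc \cite{Bohr14}.

\begin{lemma}\label{lem:wiener}
Let $\langle\cdot\rangle$ be the average over a probability measure. If $|g|\le1$ and $|z|=1$, then
\[
|\langle gz\rangle|\le1-|\langle g\rangle|^2+|\langle g\bar z\rangle|+2|\langle z\rangle| .
\]
\end{lemma}

\noindent\textbf{Proof.}
Expand both sides of $|\langle gz(1+\zeta\bar z)^2\rangle|\le\langle|1+\zeta\bar z|^2\rangle$. Choose the constant $\zeta$ so that $|\zeta|=|\langle g\rangle|$ and $\zeta\langle g\rangle$ has the same argument as $\langle gz\rangle$. $\square$

\medskip
The second lemma limits the bandwidth that $d$ poles can delay by a time $t$. Let $F_t$ be the Fej\'er kernel, that is, the even probability density with $\int F_t(\omega)e^{i\omega\tau}d\omega=(1-|\tau|/t)_+$.

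\begin{lemma}\label{lem:trace}
For the filter \eqref{allpass} and every $t>0$,
\[
\big\|F_t*(B[i\omega]e^{i\omega t})\big\|_{L^1}\le\frac{2\pi}{t}\sum_j(1-e^{-\gamma_jt}).
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $c_j=\sqrt{\gamma_j}$. Let $A$ be lower triangular with $A_{jj}=\lambda_j$ and $A_{jk}=-c_jc_k$ for $j>k$. Then $A+A^\dagger=-cc^\dagger$, so
\[
1-c^\dagger(s-A)^{-1}c=\frac{\det(s+A^\dagger)}{\det(s-A)}=B[s].
\]
Hence the convolution in the lemma has modulus
\[
\Big|\int_0^{2t}\Big(1-\frac{|\tau-t|}t\Big)c^\dagger e^{(A-i\omega)\tau}c\,d\tau\Big|
=\frac1t\Big|\int_0^tc^\dagger e^{(A-i\omega)\tau}d\tau\int_0^te^{(A-i\omega)\tau}c\,d\tau\Big| .
\]
The squared Euclidean norms of $c^\dagger e^{A\tau}$ and $e^{A\tau}c$ both equal $-\frac{d}{d\tau}\|e^{A\tau}\|_{\rm HS}^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. By Cauchy--Schwarz and Plancherel, the $L^1$ norm is therefore at most $\frac{2\pi}t(d-\|e^{At}\|_{\rm HS}^2)$. The diagonal entries of $e^{At}$ give $\|e^{At}\|^2_{\rm HS}\ge\sum_je^{-\gamma_jt}$. $\square$

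\section{Coherent feedback network}\label{sec:model}

We take the Markovian rotating-wave model of \cite{DCZ20} with $N\ge1$ qubits. The cavity has one port with decay rate $\kappa>0$, and there are no other losses. The beamsplitter has reflection parameter $0\le\mu<1$. The closed loop has coupling operator $\sqrt{\kt}\,a$, where $\kt=\frac{1-\mu}{1+\mu}\kappa$, and Hamiltonian
\[
H=\omega_ra^\dagger a+\frac12\sum_{j=1}^N\omega_j\sigma_{z,j}+\sum_{j=1}^N\Gamma_j(\sigma_{-,j}a^\dagger+\sigma_{+,j}a).
\]
Here $\sigma_z=\sigma_-\sigma_+-\sigma_+\sigma_-$, following the sign convention of \cite{DCZ20}. The detunings $\omega_r,\omega_j$ are real and $\Gamma_j>0$. A \emph{network} is any choice of these constant parameters. The first qubit is the target.

In the remote past the qubits are in the ground state and the cavity is empty. Under a single-photon input, the amplitudes $x_j$ of the qubits and $x_0$ of the cavity obey the linear equations \cite{DCZ20,DZWW21}
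\begin{equation}\label{linear}
\dot x_j=i\omega_jx_j-i\Gamma_jx_0,\qquad
\dot x_0=-\Big(i\omega_r+\frac\kt2\Big)x_0-i\sum_{j=1}^N\Gamma_jx_j-\sqrt{\kt}\,\xi .
\end{equation}
The target is excited with probability $|x_1(t)|^2$. Our object of study is
\[
P_N(\xi,t)\triangleq\sup\{|x_1(t)|^2:\text{networks with at most $N$ qubits}\},\qquad P_\infty\triangleq\sup_NP_N .
\]
Thus the network may depend on both $\xi$ and $t$.

The input-output transfer function of the network is
\begin{equation}\label{GZ}
G[s]=\frac{2Z[s]-\kt}{2Z[s]+\kt},\qquad Z[s]=s+i\omega_r+\sum_{j=1}^N\frac{\Gamma_j^2}{s-i\omega_j}.
\end{equation}
It has the form \eqref{allpass} with degree at most $N+1$. Put $\theta=\kt/\Gamma_1^2$. Solving \eqref{linear} gives
\begin{equation}\label{amplitude}
x_1(t)=\int k(\omega)\hx(\omega)e^{i\omega t}d\omega,\qquad
k(\omega)=\frac{1-G[i\omega]}{\ell(\omega)},\qquad \ell(\omega)=\sqrt{2\pi\theta}\,(\omega-\omega_1).
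\end{equation}
We have $|1-G|\le\kt/\Re Z$ and $\Re Z[s]\ge\Gamma_1^2\Re s/|s-i\omega_1|^2$. Writing $\ell(\omega)=p\omega+q$, we see that $g=G$ satisfies
\begin{equation}\label{julia}
|1-g[\sigma+i\omega]|\le\frac{\ell(\omega)^2+p^2\sigma^2}{2\pi\sigma},\qquad\sigma>0,\ \omega\in\mathbb R .
\end{equation}
This inequality passes to limits of networks. It implies a sum rule of Bode--Fano type \cite{F50}.

\begin{lemma}\label{lem:sum}
If a Schur function $g$ and an affine function $\ell$ satisfy \eqref{julia}, then
\[
\int\frac{|1-g[i\omega]|^2}{\ell(\omega)^2}d\omega\le1,\qquad\int\frac{-\log|g[i\omega]|^2}{\ell(\omega)^2}d\omega\le1 .
\]
In particular, $\|k\|\le1$ for every network.
\end{lemma}

\noindent\textbf{Proof.}
Both functions $V$ in \eqref{poisson} are nonnegative, and they are at most $(2+o(1))|1-g|$ as $g\to1$. If $p\neq0$, apply \eqref{poisson} and \eqref{julia} at $\omega=-q/p$, divide by $\sigma$, and let $\sigma\to0$. If $p=0$, apply them at $\omega=0$, multiply by $\sigma$, and let $\sigma\to\infty$. In either case monotone convergence gives $\int V/\ell^2\le1$. Finally, $|1-g|^2\le2\Re(1-g)$. $\square$

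\medskip
The next lemma turns all-pass filters into networks.

\begin{lemma}\label{lem:real}
Let $\Theta$ be an all-pass filter of degree $d\ge1$ with $\Theta[i\omega_1]=1$. Put $\theta=-\Theta'[i\omega_1]>0$ and
$k_\Theta(\omega)=(1-\Theta[i\omega])/(\sqrt{2\pi\theta}\,(\omega-\omega_1))$. Then $\|k_\Theta\|\le1$, and for all $\xi$ and $t$,
\[
P_d(\xi,t)\ge\Big|\int k_\Theta\,\hx\,e^{i\omega t}d\omega\Big|^2 .
\]
\end{lemma}

\noindent\textbf{Proof.}
The rational function $(1+\Theta)/(1-\Theta)$ has positive real part for $\Re s>0$ and is imaginary on the axis. It therefore has a Foster expansion
\[
\frac{1+\Theta}{1-\Theta}=c_1s+ic_0+\sum_{j=1}^N\frac{R_j}{s-i\omega_j},
\]
with $c_1\ge0$, $c_0\in\mathbb R$, $R_j>0$, $R_1=2/\theta$ and $N\le d$. For $\varepsilon>0$ choose
\[
\kt=\frac2{c_1+\varepsilon},\qquad\omega_r=\frac{\kt c_0}2,\qquad\Gamma_j^2=\frac{\kt R_j}2 .
\]
Then $\kt/\Gamma_1^2=\theta$ and $2Z/\kt=(1+\Theta)/(1-\Theta)+\varepsilon s$. As $\varepsilon\to0$ we get $k\to k_\Theta$ almost everywhere. Since $\|k\|\le1$, the convergence is also weak in $L^2$, and both claims follow. $\square$

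\section{The excitation probability after a long delay}\label{sec:delay}

In this section we find the limit of $P_N(\xi,t)$. Put
\[
\Psi(y)=\frac{4(y-1-\log y)}{y^2}\quad(y\ge1),\qquad\Psi(y)=0\quad(0\le y<1).
\]
For $y>0$,
\begin{equation}\label{Psi}
\Psi(y)=\max_{u\ge0}\frac{4\big(y(1-e^{-u})-u\big)}{y^2},
\end{equation}
with the maximum at $u=\log^+y$. Maximizing first over $y$ shows that $\max\Psi=C_*$. For $0\le\rho\le\infty$ define
\begin{equation}\label{Lambda}
\Lambda_\rho(\xi)\triangleq\sup_{\ell\text{ affine}}\ \sup_{|E|\le2\pi\rho}\ \int_E|\hx(\omega)|^2\,\Psi\big(|\ell(\omega)\hx(\omega)|\big)\,d\omega .
\end{equation}
This number depends only on $|\hx|$ and is at most $C_*$. For fixed $\ell$, the best set $E$ is where the integrand is largest, so only two real parameters have to be optimized.

\subsection{An upper bound}

The following lemma covers delay and chirp together.

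\begin{lemma}\label{lem:upper}
Fix $\xi$. Let $\varphi_n(\omega)=t_n\omega+\beta_n\omega^2$ with $|t_n|+|\beta_n|\to\infty$. For any sequence of networks, with $N_n$ qubits and kernels $k_n$, put $\alpha_n=|\int k_n\hx e^{i\varphi_n}d\omega|$.
\begin{enumerate}
\item[(i)] $\limsup\alpha_n^2\le\Lambda_\infty(\xi)$.
\item[(ii)] If $\beta_n=0$, $t_n>0$ and $N_n/t_n\to\rho<\infty$, then $\limsup\alpha_n^2\le\Lambda_\rho(\xi)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
We pass to subsequences freely, and may assume $\alpha_n\to\alpha>0$. Write $k_n=(1-G_n)/\ell_n$ with $\ell_n(\omega)=p_n\omega+q_n$.

\emph{Step 1. The functions $\ell_n$ do not degenerate.} Let $\varepsilon_n=(p_n^2+q_n^2)^{1/2}$. We may assume that $\ell_n/\varepsilon_n$ converges to an affine function. If $\varepsilon_n\to\infty$, then $|k_n|\le2/|\ell_n|\to0$ almost everywhere.

If $\varepsilon_n\to0$, we use Kolmogorov's classical argument. The function $(1-G_n)^{1/2}$ is bounded and analytic, with argument in $[-\pi/4,\pi/4]$. Poisson's formula at $s=1$ and \eqref{julia} give
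\[
\frac1\pi\int\frac{|1-G_n[i\omega]|^{1/2}}{1+\omega^2}d\omega\le\sqrt2\,|1-G_n[1]|^{1/2}\le\frac{\varepsilon_n}{\sqrt\pi}.
\]
Thus $(1-G_n)/\varepsilon_n$, and hence $k_n$, tends to zero in measure on bounded sets.

In either case $\|k_n\|\le1$ implies $\int|k_n\hx|\to0$, contradicting $\alpha>0$. So we may assume that $\ell_n$ converges to an affine function $\ell$.

\emph{Step 2. Weak limits.} We may assume that $G_n$ converges to a Schur function $g_0$, and that $G_n[i\omega]e^{i\varphi_n(\omega)}$ converges weak-$*$ to a function $g_1(\omega)$. The pair $(g_0,\ell)$ satisfies \eqref{julia}. By Lemma \ref{lem:sum},
\begin{equation}\label{budget}
\int\frac{u}{\ell^2}\,d\omega\le1,\qquad u(\omega)\triangleq-\log|g_0[i\omega]|^2 .
\end{equation}
Each $\varphi_n'$ is affine. Along a subsequence, therefore, $\varphi_n'$ tends uniformly to $+\infty$ or to $-\infty$ on each compact interval $J$ that avoids one exceptional point.

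Suppose $\varphi_n'\ge R>0$ on $J$. For $x\in J$ and $y\ge0$ we have $|e^{-i\varphi_n(x-iy)}|=e^{-y\varphi_n'(x)}\le e^{-Ry}$. Moving the contour onto the two vertical half-lines below the endpoints of $J$ gives
\[
\Big|\int_Jg[i\omega]e^{-i\varphi_n(\omega)}d\omega\Big|\le\frac2R\qquad\text{for }g=1\text{ and }g=G_n .
\]
On intervals where $\varphi_n'\to+\infty$, Lemma \ref{lem:wiener} with $z=e^{i\varphi_n}$ now gives $|\langle g_1\rangle_J|\le1-|\langle g_0\rangle_J|^2$ for the averages over $J$. On intervals where $\varphi_n'\to-\infty$, the contour estimate for $-\varphi_n$ gives $\langle g_1\rangle_J=0$. By Lebesgue differentiation,
\begin{equation}\label{echo}
|g_1|\le1-e^{-u}\qquad\text{a.e.}
\end{equation}
The same estimates show that $e^{i\varphi_n}\to0$ weak-$*$. Testing on compact sets where $\ell\ne0$ and using $\|k_n\|\le1$, we see that $k_ne^{i\varphi_n}\to-g_1/\ell$ weakly in $L^2$. Hence
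\begin{equation}\label{alpha}
\alpha\le\int\frac{|g_1\hx|}{|\ell|}\,d\omega<\infty .
\end{equation}

\emph{Step 3. Counting poles.} Let $c(v)=1-(1+v)e^{-v}\ge0$. By concavity,
\begin{equation}\label{tangent}
1-e^{-y}\le e^{-v}y+c(v),\qquad y,v\ge0 .
\end{equation}
We claim that there is a function $0\le f\le1$, with $\int f\le2\pi\rho$ in case (ii), such that almost everywhere
\begin{equation}\label{key}
|g_1|\le e^{-v}u+c(v)f\qquad\text{for all }v\ge0 .
\end{equation}
In case (i), take $f=1$ and use \eqref{echo} and \eqref{tangent}.

In case (ii), let $\lambda_j$ be the poles of $G_n$. Define measures on the closed left half-plane by
\[
\mathsf m_n=2\pi\sum_j\gamma_j\delta_{\lambda_j},\qquad\mathsf d_n=\frac{2\pi}{t_n}\sum_j\delta_{\lambda_j}.
\]
Since $|s+\bar\lambda_j|^2=|s-\lambda_j|^2-2\gamma_j\Re s$ and $-\log(1-y)\ge y$,
\begin{equation}\label{potential}
-\log|G_n[s]|^2\ge\frac1\pi\int\frac{\Re s}{|s-\lambda|^2}\,d\mathsf m_n(\lambda).
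\end{equation}
Choose $s_0$ with $\Re s_0>0$ and $g_0[s_0]\neq0$, which is possible by \eqref{budget}. Then $\sum_j\gamma_j/|s_0-\lambda_j|^2$ is bounded in $n$. We may therefore assume that $\mathsf m_n\to\mathsf m$ and $\mathsf d_n\to\mathsf d$ vaguely, with locally finite limits. Let $m(\omega)$ and $d(\omega)$ be the densities of the absolutely continuous parts of their restrictions to the imaginary axis. Since $G_n$ has at most $N_n+1$ poles, $\int d(\omega)\,d\omega\le2\pi\rho$. Letting $n\to\infty$ and then $\Re s\to0$ in \eqref{potential} gives $m\le u$ almost everywhere.

Fix a compact interval $J$ and $\delta>0$, and let
\[
Q=\{\lambda:-\delta\le\Re\lambda\le0,\ \operatorname{dist}(\operatorname{Im}\lambda,J)\le\delta\}.
\]
Factor $G_n=B_nD_n$, where $B_n$ consists of the factors in \eqref{allpass} with poles in $Q$. A pole $\lambda$ of $D_n$ satisfies $|i\omega-\lambda|\ge\delta$ for $\omega\in J$, so the ratios $|s_0-\lambda|/|i\omega-\lambda|$ are uniformly bounded. By \eqref{groupdelay}, the functions $D_n[i\omega]$ are uniformly Lipschitz on $J$. Along a further subsequence they converge uniformly on $J$ to a unimodular function $D$.

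It follows that $B_n[i\omega]e^{i\omega t_n}\to g_1\bar D$ weak-$*$ on $J$. The convolutions with $F_{t_n}$ have the same weak-$*$ limit on $J$, because $|B_n|=1$ on the axis and $F_{t_n}$ is an approximate identity in $L^1$. Lemma \ref{lem:trace}, inequality \eqref{tangent} and the compactness of $Q$ now give
\[
\int_J|g_1|\,d\omega\le\limsup_n\frac{2\pi}{t_n}\sum_{\lambda_j\in Q}(1-e^{-\gamma_jt_n})\le e^{-v}\mathsf m(Q)+c(v)\mathsf d(Q).
\]
Let $\delta\to0$ and differentiate with respect to $J$. We obtain $|g_1|\le e^{-v}m+c(v)d$ almost everywhere, first for rational $v$ and then for all $v\ge0$. Use this and $m\le u$ where $d<1$, and use \eqref{echo} and \eqref{tangent} where $d\ge1$. This proves \eqref{key} with $f=\min\{1,d\}$.

\emph{Step 4. Optimization.} Put $y(\omega)=2|\ell\hx|/\alpha$. By \eqref{budget} and \eqref{alpha},
\[
\alpha^2\le2\alpha\int\frac{|g_1\hx|}{|\ell|}\,d\omega-\alpha^2\int\frac u{\ell^2}\,d\omega=\int\frac{\alpha^2}{\ell^2}\big(y|g_1|-u\big)\,d\omega .
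\]
Where $y\le1$, inequality \eqref{key} with $v=0$ shows that the integrand is nonpositive. Where $y>1$, take $v=\log y$ to get $y|g_1|-u\le(y-1-\log y)f$. Since $\alpha^2/\ell^2=4|\hx|^2/y^2$ there,
\[
\alpha^2\le\int f\,|\hx|^2\Psi(y)\,d\omega .
\]
The function $2\ell/\alpha$ is affine, which proves (i). Under the constraints $0\le f\le1$ and $\int f\le2\pi\rho$, the last integral has the same supremum as over indicator functions. This proves (ii). $\square$

\subsection{Networks that attain the bound}

The construction borrows the comb of \cite{ASRG09,AS10}. We place the teeth at the poles of the transfer function, and vary their widths and offsets across the spectrum.

Let $S$ be a union of finitely many disjoint bounded intervals. Let $u>0$ and $\psi\in\mathbb R$ be constant on each of them, and put $u=0$ off $S$. For $t>0$, let $B_t$ be the filter \eqref{allpass} with poles
\begin{equation}\label{comb}
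-\frac{u(\eta)}{2t}+i\eta,\qquad\text{for all }\eta\in S\text{ with }t\eta-\psi(\eta)\in2\pi\mathbb Z .
\end{equation}
Its degree is $t|S|/2\pi+O(1)$.

\begin{lemma}\label{lem:comb}
Let $\chi(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{u(\eta)}{\omega-\eta}d\eta$. Suppose that $\omega$ is not an endpoint of one of the intervals. As $t\to\infty$, we have $B_t[i\omega]\to e^{i\chi(\omega)}$ if $\omega\notin S$, while for $\omega\in S$
\[
B_t[i\omega]=e^{i\chi(\omega)}\frac{r-z}{1-rz}+o(1),\qquad r=e^{-u(\omega)/2},\quad z=e^{i(\psi(\omega)-\omega t)} .
\]
\end{lemma}

\noindent\textbf{Proof.}
The tooth at $\eta$ contributes the factor
\[
\frac{t(\omega-\eta)+iu(\eta)/2}{t(\omega-\eta)-iu(\eta)/2}.
\]
Choose $\delta>0$ so that $[\omega-\delta,\omega+\delta]$ contains no endpoint. For $|\eta-\omega|>\delta$, this factor has phase $u(\eta)/(t(\omega-\eta))+O(t^{-3})$. The teeth have spacing $2\pi/t$, so the sum of these phases converges to $\chi(\omega)$ as a Riemann sum.

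If $\omega\notin S$, there are no other teeth. If $\omega\in S$, reduce $t\omega-\psi(\omega)$ modulo $2\pi$ to $x\in[0,2\pi)$, and write $u=u(\omega)$. The remaining factors are $(x-2\pi j+iu/2)/(x-2\pi j-iu/2)$ for $-M_1\le j\le M_2$, where $M_1,M_2\to\infty$ and $M_1-M_2$ is bounded. By Euler's sine product, their product is, uniformly in $x$,
\[
\frac{\sin(x/2+iu/4)}{\sin(x/2-iu/4)}+o(1)=\frac{r-z}{1-rz}+o(1).\qquad\square
\]

The main result of this section can now be proved.

\begin{theorem}\label{thm:delay}
Let $\xi$ be any single-photon pulse shape. If the positive integers $N(t)$ satisfy $N(t)/t\to\rho\in[0,\infty]$ as $t\to\infty$, then
\[
\lim_{t\to\infty}P_{N(t)}(\xi,t)=\Lambda_\rho(\xi)\le C_* .
\]
Moreover, $\lim_{t\to\infty}P_\infty(\xi,t)=\Lambda_\infty(\xi)$.
\end{theorem}

\noindent\textbf{Proof.}
The upper bounds follow from Lemma \ref{lem:upper}. For the lower bounds we may assume $\rho>0$. Fix $\ell$ and $E$ as in \eqref{Lambda}, with a positive integral. Put $u=\mathbf 1_E\log^+|\ell\hx|$.

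At an arbitrarily small loss in the integral, we may take $E$ compact with $|E|<2\pi\rho$, and assume that $u$ is bounded and $\ell\neq0$ on $E$. By \eqref{Psi} the integral then equals $4X-4Y$, where
\[
X=\int\frac{(1-e^{-u})|\hx|}{|\ell|}\,d\omega,\qquad Y=\int\frac u{\ell^2}\,d\omega .
\]
We make two more changes, each with an arbitrarily small effect on $X$ and $Y$. If $\ell$ is constant, we give it a small slope, so that in all cases $\ell=p(\omega-\omega_1)$ with $p\ne0$ and $\omega_1\notin E$. We then replace $u$ by an $L^1$-close nonnegative step function whose support $S$ satisfies $|S|<2\pi\rho$ and lies in a fixed neighbourhood of $E$ that stays away from $\omega_1$. For $X$, the second change is justified by $|e^{-u}-e^{-u'}|^2\le|u-u'|$.

Choose any real step function $\psi$, subdividing the intervals of $S$ if necessary. Apply Lemma \ref{lem:real} to $\Theta_t=B_t/B_t[i\omega_1]$, whose degree is at most $N(t)$ for large $t$. By \eqref{groupdelay} and \eqref{comb}, $\theta_t=-\Theta_t'[i\omega_1]$ satisfies
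\[
2\pi\theta_t\to\int\frac{u}{(\omega-\omega_1)^2}\,d\omega=p^2Y .
\]
Next, use Lemma \ref{lem:comb} and the expansion
\[
\frac{r-z}{1-rz}=r-(1-r^2)\sum_{j\ge1}r^{j-1}z^j .
\]
After multiplication by $e^{i\omega t}$, every term except $j=1$ tends weakly to zero by the Riemann--Lebesgue lemma. The $o(1)$ term is removed by dominated convergence on compact sets avoiding $\omega_1$. Since $\|k_{\Theta_t}\|\le1$, such sets determine the weak limit in $L^2$. Therefore
\[
\liminf_{t\to\infty}P_{N(t)}(\xi,t)\ge\frac1Y\Big|\int_S\frac{(1-e^{-u})\,e^{i(\chi+\psi)}\,\hx}{\ell}\,d\omega\Big|^2 .
\]
The function $\chi$ does not depend on $\psi$. We can thus choose $\psi$ to cancel the phase of $e^{i\chi}\hx/\ell$ as accurately as we wish. The right-hand side then approaches $X^2/Y$, and $X^2/Y\ge4X-4Y$. Taking the supremum over $\ell$ and $E$ finishes the proof. $\square$

\begin{remark}
A fixed number of qubits gives $\rho=0$ and $\Lambda_0=0$. For the two-qubit network of \cite{DCZ20}, no retuning of $\mu$ and the other parameters keeps the excitation by a fixed photon bounded below as the delay grows.
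\end{remark}

\begin{remark}
Part (i) of Lemma \ref{lem:upper} uses only \eqref{amplitude}, \eqref{julia} and the fact that $G$ is a rational Schur function. It remains true if further finite passive linear systems, lossy or not, are coupled directly to the cavity, since they add to $Z$ a term with nonnegative real part. It does not cover time-dependent control, or dynamic filters placed in the input line or the feedback loop.
\end{remark}

\subsection{Examples}

\begin{example}\label{ex:flat}
Suppose $|\hx|^2=1/W$ on a band of width $W$. A constant $\ell$ makes $\Psi=C_*$ throughout the band, so
\[
\Lambda_\rho(\xi)=C_*\min\{1,2\pi\rho/W\}.
\]
The optimum grows linearly in $N$ until $N$ reaches the delay--bandwidth product $Wt/2\pi$. Asymptotically, further qubits bring no gain.
\end{example}

\begin{example}\label{ex:gauss}
The value $\Lambda_\infty$ is unchanged by translations and dilations of frequency. For a Gaussian photon we may therefore take $|\hx|=\pi^{-1/4}e^{-\omega^2/2}$. Use $u=\frac12(w^2-\omega^2)_+$ in \eqref{Psi} and optimize over constant $\ell$. This gives
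\[
\Lambda_\infty(\xi)\ge\frac{3}{2\sqrt\pi\,w^3}\Big(\int_{-w}^we^{-\omega^2/2}d\omega-2we^{-w^2/2}\Big)^2 .
\]
With $w=7/4$ we obtain $0.378<\Lambda_\infty(\xi)\le C_*$.
\end{example}

\section{The excitation probability with a free readout time}\label{sec:free}

We now let the designer choose $t$ as well as the network. The limit $\Lambda_\infty$ then measures the worst effect of the spectral phase, even when that phase is known to the designer.

\begin{theorem}\label{thm:chirp}
For every single-photon pulse shape $\xi$,
\[
\inf_{\zeta:\ |\hat\zeta|=|\hx|}\ \sup_{t\in\mathbb R}P_\infty(\zeta,t)\;=\;\lim_{|\beta|\to\infty}\ \sup_{t\in\mathbb R}P_\infty(\xi_\beta,t)\;=\;\Lambda_\infty(\xi).
\]
\end{theorem}

\noindent\textbf{Proof.}
If $|\hat\zeta|=|\hx|$, Theorem \ref{thm:delay} gives $\sup_tP_\infty(\zeta,t)\ge\Lambda_\infty(\zeta)=\Lambda_\infty(\xi)$. This applies in particular to $\zeta=\xi_\beta$. Conversely, let $|\beta_n|\to\infty$ and choose nearly optimal networks and times $t_n$. Part (i) of Lemma \ref{lem:upper} bounds the upper limit by $\Lambda_\infty(\xi)$. $\square$

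\medskip
Thus every photon with a flat spectrum, whatever its phase, can be transferred to the target with any probability below $C_*$, and no larger constant has this property. For other spectra the worst case can be arbitrarily small.

\begin{example}
Let $|\hx|^2=1/(L\omega)$ on $[1,e^L]$, and put $\omega=e^x$. Then $|\hx|^2d\omega=dx/L$, and $|\ell\hx|$ has the form $y(x)=|c_1e^{x/2}+c_2e^{-x/2}|$. The set $\{x\in\mathbb R:y(x)\ge1\}$ is a union of at most two half-lines, on each of which $y$ increases away from the endpoint $x_*$. Since $y''=y/4$ there, $y(x)\ge\cosh\frac{x-x_*}2$. The bound $\Psi(y)\le4/y$ gives $\Lambda_\infty(\xi)\le8\pi/L$. By Theorem \ref{thm:chirp}, for every $\varepsilon>0$ there is a photon that excites the target with probability below $\varepsilon$ in every network and at every time.
\end{example}

Theorem \ref{thm:delay} also confirms, for any number of qubits, the observation on Gaussian photons made numerically in \cite{DCZ20}.

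\begin{corollary}\label{cor:gauss}
If $\int_t^\infty|\xi(\tau)|^2d\tau>0$ for every $t$, as for a Gaussian pulse, then $\sup_tP_\infty(\xi,t)<1$.
\end{corollary}

\noindent\textbf{Proof.}
By Theorem \ref{thm:delay} there is a $t_1$ such that $P_\infty(\xi,t)\le1/2$ for $t\ge t_1$. For $t\le t_1$, causality and $\|k\|\le1$ give $P_\infty(\xi,t)\le\int_{-\infty}^{t_1}|\xi(\tau)|^2d\tau<1$. $\square$

\section{A uniform bound at finite delay}\label{sec:finite}

In Theorem \ref{thm:delay} the photon is fixed before the delay grows. The last result involves no limit.

\begin{theorem}\label{thm:finite}
There is an absolute constant $K$ with the following property. If $\xi$ vanishes outside an interval of length $T$ with midpoint $t-\tau$, where $\tau>0$, then
\[
P_\infty(\xi,t)\le C_*+K\,\frac T\tau .
\]
The constant $C_*$ cannot be replaced by a smaller one.
\end{theorem}

\noindent\textbf{Proof.}
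Fix a network. Shift frequency and rescale time so that $\omega_1=0$ and $\tau=1$. We may assume that $T$ is below any fixed absolute constant. All constants implied by $O(\cdot)$ below are absolute.

Let $\nu$ be the causal function with Laplace transform $(1-G[s])/(\sqrt\theta\,s)$. Then $|\hat\nu|=|k|$ and $x_1=i\,\nu*\xi$. Also $\nu(0)=0$, and $\sqrt\theta\,\nu'$ is the impulse response of $1-G$. Let $I=[1-T/2,1+T/2]$, and write $\|\cdot\|_I$ for the norm in $L^2(I)$. It suffices to prove
\begin{equation}\label{window}
\|\nu\|_I^2\le C_*+O(T).
\end{equation}

\emph{Step 1. Large $\theta$.} Split $\hat\nu$ at $|\omega|=\Omega$. Use $\|k\|\le1$ for the low frequencies and $|k|^2\le2/(\pi\theta\omega^2)$ for the high ones. This gives
\[
\|\nu\|_I\le\sqrt{T\Omega/\pi}+\sqrt{4/(\pi\theta\Omega)} .
\]
With $\Omega=2/\sqrt{\theta T}$ we get $\|\nu\|_I^2\le\frac8\pi\sqrt{T/\theta}$. If $\theta\ge64T$, this is at most $1/\pi<C_*$. So assume $\theta<64T$.

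\emph{Step 2. Smoothing.} Fix a real even $f\in C_c^\infty(-\frac12,\frac12)$ with $\|f\|=1$, and put $R=f*f$. Then $R$ is even, $R(0)=1$, and $R$ vanishes outside $(-1,1)$. Moreover, $R(t)=\int F(\eta)e^{i\eta t}d\eta$ for the probability density $F=|\hat f|^2$. Put $R_1(t)=R(t-1)$ and
\[
g_0[s]=\int F(\eta)G[s-i\eta]\,d\eta,\qquad g_1(\omega)=\int F(\omega-\eta)G[i\eta]e^{i\eta}d\eta .
\]
Then $g_0$ is a Schur function, and $|g_1(\omega)|=\sqrt\theta\,|\int R_1\nu'e^{-i\omega t}dt|$.

Apply Lemma \ref{lem:wiener} to the measure $F(\omega-\eta)d\eta$ with $z=e^{i\eta}$. Both error terms vanish, because $G$ is causal and $R=0$ on $[1,\infty)$. By the definition of $C_*$,
\begin{equation}\label{pointwise}
|g_1(\omega)|^2\le(1-|g_0[i\omega]|^2)^2\le-C_*\log|g_0[i\omega]|^2 .
\end{equation}
Let $C_0=3|R''(0)|+\|R^{(4)}\|_{L^1}$ and $\sigma=\sqrt{C_0+1}$. Let $\mathcal D=\frac d{dt}+\sigma$, and define
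\[
y=\mathcal D^{-1}(R_1\nu'),\qquad v=\mathcal D^{-1}\nu .
\]
By Plancherel, \eqref{pointwise} and \eqref{poisson},
\begin{equation}\label{ybound}
\|y\|^2=\frac1{2\pi\theta}\int\frac{|g_1(\omega)|^2}{\sigma^2+\omega^2}\,d\omega\le C_*\frac{-\log|g_0[\sigma]|}{\theta\sigma}.
\end{equation}

\emph{Step 3. The value of $g_0[\sigma]$.} On the axis, $\Re(1-G[i\eta])=\frac12|1-G[i\eta]|^2=\pi\theta\eta^2|k(\eta)|^2$. With $s=\sigma+i\eta$, Poisson's formula therefore gives
\[
1-\Re g_0[\sigma]=\theta\int\eta^2|k(\eta)|^2\,\Big(\Re\int_0^\infty R(t)e^{-st}dt\Big)\,d\eta .
\]
Since $R$ is even, four integrations by parts give
\[
\int_0^\infty Re^{-st}dt=\frac1s+\frac{R''(0)}{s^3}+\frac1{s^4}\int_0^\infty R^{(4)}e^{-st}dt .
\]
We have $|\Re s^{-3}|\le3\sigma/|s|^4$ and $\sigma\ge1$, so the real part is at most $\sigma/|s|^2+C_0\sigma/|s|^4$. After multiplication by $\eta^2$ it is at most $\sigma(\eta^2+C_0)/|s|^2=\sigma(1-|s|^{-2})$. Hence
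\[
1-\Re g_0[\sigma]\le\theta\sigma(1-\|v\|^2).
\]
As $\theta=O(T)$, substitution in \eqref{ybound} yields
\begin{equation}\label{energy}
\|y\|^2+C_*\|v\|^2\le C_*+O(T).
\end{equation}

\emph{Step 4. Recovering $\nu$.} Put $w=R_1\nu-y$ and $M=\sigma R_1+R_1'$. Then $\mathcal Dw=M\nu=\mathcal D(Mv)-M'v$, so $\|w\|=O(\|v\|)$.

Fix an interval $I_0$ centred at $1$ on which $R_1\ge\frac12$. It contains $I$ when $T$ is small. On $I_0$ we have $\nu=(y+w)/R_1$, and so $|w'|=O(|y|+|w|)$. It follows that
\[
\sup_{I_0}|w|=O\Big(\int_{I_0}(|w|+|w'|)\,dt\Big)=O\big(\|v\|+\|y\|_{\mathbb R\setminus I}+\sqrt T\big),
\]
where we used $\int_I|y|\le\sqrt T\,\|y\|$ and \eqref{energy}. By Cauchy--Schwarz and \eqref{energy},
\begin{align*}
\|R_1\nu\|_I&\le\|y\|_I+O(\sqrt T)\big(\|v\|+\|y\|_{\mathbb R\setminus I}\big)+O(T)\\
&\le(1+O(T))\big(\|y\|^2+C_*\|v\|^2\big)^{1/2}+O(T)\le\sqrt{C_*}+O(T).
\end{align*}
Since $R_1=1+O(T)$ on $I$, this proves \eqref{window}.

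For sharpness, note that $\sqrt{P_\infty(\xi,t)}$ is $1$-Lipschitz in $\xi\in L^2$, because $\|k\|\le1$. Approximate the photon of Example \ref{ex:flat} by one of compact support, and let $t\to\infty$ in Theorem \ref{thm:delay}. $\square$

\begin{remark}
The system matrix in \eqref{linear} is symmetric. Hence $|\nu(t)|^2$ is also the output photon density when the target starts excited and the input is vacuum. By \eqref{window}, a revival of duration $T$ centred at time $\tau$ carries probability at most $C_*+KT/\tau$, whatever the auxiliary qubits are.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined how far auxiliary qubits and beamsplitter feedback can improve the excitation of a target qubit by a long-delayed or strongly chirped photon in a time-invariant single-port cavity. The sharp ceiling is $C_*=0.4072\ldots$, although the same architecture can store and re-emit a photon almost perfectly. For long delays, formula \eqref{Lambda} gives the exact dependence on the spectrum and on the number of qubits per unit delay. For pulses of finite duration, the ceiling holds at finite delay up to an error $O(T/\tau)$. Two problems are left open: the exact optimum for an unchirped Gaussian photon with a free readout time, and the ceiling when a dynamic controller is placed in the feedback loop.

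\end{document}
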